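# An Approximation Scheme for Partial AUC at Exponentially Small False Positive Rates under a Regular Null Model

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The partial area under the ROC curve in a false positive range $[\alpha,\beta]$ matters most when $\beta$ is small. Support vector methods for this measure minimize a surrogate, and need at least $1/\beta$ negative examples to resolve the range. In this paper, we approximate the partial AUC risk itself in time polynomial in $\log(1/\beta)$. The positive class is arbitrary. The negative class must be *regular*: its log-density has curvature bounded below, and its exponential tilts have bounded covariance and can be sampled. This includes Gaussians, well-conditioned log-concave distributions, and some distributions with exponentially many modes.

Fix $\gamma>0$ and the regularity constant. For any range with $\alpha\le1/2$, our method returns a non-linear scoring function whose risk is at most $1+\gamma$ times that of the best linear one, plus $\epsilon$. Its running time is polynomial in the dimension, $1/\epsilon$ and $\log(1/\beta)$, and the number of positive examples does not depend on $\beta$. For an unknown Gaussian negative class, a number of negative examples polynomial in the same parameters suffices. We also show that ordinary negative examples do not suffice for general regular models. Under standard hardness assumptions, the output cannot be made linear, and the factor $1+\gamma$ cannot be removed from the underlying guarantee on the ROC curve.

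**Categories and Subject Descriptors:** I.2.6 [Artificial Intelligence]: Learning

**Keywords:** Partial AUC, ROC Curve, Approximation Scheme, Exponential Tilting

## 1. INTRODUCTION

When a large chemical library is screened, or a long recording is searched for a rare signal, only the extreme left of the ROC curve is of use. In such tasks one often has a model of the background and knows little about the positives. The natural performance measure is the partial AUC in a range $[\alpha,\beta]$ with very small $\beta$.

Narasimhan and Agarwal [15] developed $\text{SVM}^{\text{tight}}_{\text{pAUC}}$, which minimizes a convex upper bound on the partial AUC risk. For ranges $[0,\beta]$, its iteration bound does not deteriorate as $\beta$ decreases. However, this bound concerns the surrogate, and the surrogate is defined on a sample of at least $1/\beta$ negatives. We ask whether the true risk can be nearly minimized at a cost that barely depends on $\beta$.

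We show that it can, provided that the negative class is regular, its exponential tilts can be sampled, and the learned function may be non-linear. A single scoring function then has miss rate at most $1+\gamma$ times that of the best halfspace, plus $\epsilon$, at *every* false positive rate in $[u_0,1-\gamma]$. The false positive rate itself is not relaxed. For fixed $\gamma$ and regularity constant, the time is polynomial in the dimension $d$, $1/\epsilon$ and $\log(1/u_0)$. Rates such as $2^{-d}$ are therefore within reach of polynomial time.

The main idea is a semidefinite program both of whose solutions are useful. Either the primal solution gives a quadratic region that is already competitive with the best halfspace, or the dual solution gives a subspace of constant dimension in which we can move a constant fraction of the way towards that halfspace. Only $O(\log\log(1/(\epsilon u_0)))$ moves are needed, so all of them can be enumerated.

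**Related Work.** Guarantees for partial AUC methods concern convex surrogates [15, 16] or nearly critical points of non-convex ones [21]. Convex surrogates are also used for a single false positive rate [17].

The closest results on the true error are in agnostic learning of halfspaces. For homogeneous halfspaces, there is a constant-factor approximation under isotropic log-concave marginals [1], and there are approximation schemes under spherical or Gaussian marginals [5, 6]. General halfspaces have been treated recently [7, 22, 23]. In particular, Diakonikolas, Kane and Ma [7] obtain error $(1+\gamma)\mathrm{OPT}+\epsilon$ under log-concave marginals in time $\mathrm{poly}(d)\,2^{\mathrm{polylog}(1/\epsilon)}$. These results restrict the marginal of both classes together. Their error is also additive in total probability, so resolving a false positive rate $\beta$ requires $\epsilon<\beta$. To our knowledge, a guarantee with arbitrary positives and polylogarithmic dependence on $1/\beta$ was not known even for a standard Gaussian negative class.

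We use several existing ideas. Exponential tilting is classical in rare-event simulation [18], and bounded covariance of all tilts is the condition studied in [10]. Reweighting data to control the leading eigenvalues comes from list-decodable estimation [3, 4]. Our final phase builds on localized hinge minimization [1], polynomial regression [13] restricted to a band [5], and one-sided polynomial fitting [14].

**Organization.** Section 2 states the main result and reviews exponential tilts. Section 3 establishes limits on what can be achieved. Section 4 reduces the main result to a cost-sensitive problem, which Section 5 solves. Section 6 treats an unknown Gaussian negative class.

## 2. PRELIMINARIES AND BACKGROUND

### 2.1 Problem Setup

Let $N$ and $P$ be the distributions of negative and positive instances on $\mathbb R^d$, $d\ge2$. We call $N$ the *null*. A threshold rule of a scoring function $f$ accepts $x$ if $f(x)>t$, and accepts with some fixed probability if $f(x)=t$. Let $\mathrm{miss}_f(u)$ be the least probability of rejecting a positive, over threshold rules with false positive rate at most $u$. The partial AUC risk is

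$$R_f(\alpha,\beta)=1-\mathrm{pAUC}_f(\alpha,\beta)=\frac1{\beta-\alpha}\int_\alpha^\beta \mathrm{miss}_f(u)\,du .$$

We write $R_w$ for the risk of $x\mapsto w^\top x$. Our benchmark is

$$\mathrm{miss}^*(u)=\inf\{P(H^c): H\text{ a closed halfspace},\ N(H)\le u\}.$$

When $N$ has a density, this is a lower bound on the miss rate of every non-zero linear scoring function.

**Regular Nulls.** Define

$$\Lambda(\theta)=\log\int e^{\theta^\top x}dN,\qquad \ell_\theta(x)=\theta^\top x-\Lambda(\theta),\qquad dN_\theta=e^{\ell_\theta}dN .$$

We call $N$ *$\kappa$-regular* if

1. it has a density $e^{-V}$ with $V(x)-\kappa\|x\|^2/2$ concave, and
2. every tilt $N_\theta$ exists and has covariance at most $I$.

We assume that $N_\theta$ can be sampled in time polynomial in $d$ and $\|\theta\|$. Inverse-polynomial error in total variation is harmless.

Every non-degenerate Gaussian is $1$-regular after whitening. If $I\preceq\nabla^2V\preceq\kappa I$, then $N$ is $\kappa$-regular by the Brascamp–Lieb inequality [2], and its tilts can be sampled given $V$ and $\nabla V$ [9].

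Log-concavity is not required. Let $S$ have independent coordinates in $[-1,1]$, or any distribution on the unit ball, and let $G$ be an independent standard Gaussian vector. Then $(S+sG)/\sqrt{1+s^2}$ is $(1+s^{-2})$-regular. Indeed, Condition 1 is preserved by mixtures, and a tilt acts on $S$ and $G$ separately. Independent binary features observed with Gaussian noise are an example.

**Theorem 1.** *Fix $\kappa\ge1$ and $\gamma\in(0,\frac12]$. There are a constant $C=C(\kappa,\gamma)$, an absolute constant $C'$, and a randomized algorithm with the following property. Let $N$ be $\kappa$-regular with a sampler for its tilts, let $P$ be arbitrary, and let $\epsilon,u_0\in(0,\frac12)$. The algorithm draws $d^C\epsilon^{-C'}$ positive examples and runs in time $(d\log(2/u_0))^C\epsilon^{-C'}$. With probability at least $1-\epsilon$, it returns an efficiently computable $f$ such that*

$$\mathrm{miss}_f(u)\le(1+\gamma)\,\mathrm{miss}^*(u)+\epsilon\qquad\text{for all }u\in[u_0,1-\gamma].$$

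As usual for methods that solve linear and semidefinite programs, we suppress a polynomial factor in the bit length of the data. We describe these programs as solved exactly; inverse-polynomial accuracy suffices.

**Corollary 2.** *Under the same assumptions, let $0\le\alpha<\beta\le1$ with $\alpha\le\frac12$. In time $(d\log(2/\beta))^{C}\epsilon^{-C'}$, one can find $f$ such that, with probability at least $1-\epsilon$,*

$$R_f(\alpha,\beta)\le(1+\gamma)\inf_{w\ne0}R_w(\alpha,\beta)+\epsilon .$$

*Proof.* Apply Theorem 1 with parameters $\gamma'=\gamma/10$, $\epsilon/3$ and $u_0=\epsilon\beta/3$. Let $\beta'=\min\{\beta,1-\gamma'\}$. At most a $2\epsilon/3$ fraction of $[\alpha,\beta']$ lies below $u_0$. Since miss rates are non-increasing and non-negative,

$$R_f(\alpha,\beta)\le R_f(\alpha,\beta')\le(1+\gamma')R_w(\alpha,\beta')+\epsilon\le\frac{1+\gamma'}{1-2\gamma'}R_w(\alpha,\beta)+\epsilon .$$

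The last factor is at most $1+\gamma$. ∎

### 2.2 Quick Review of Exponential Tilts

Below, $c$ and $C$ denote positive constants that depend only on $\kappa,\gamma$ and may change between occurrences. The mean of $N_\theta$ is $m(\theta)=\nabla\Lambda(\theta)$, and its covariance is $\nabla^2\Lambda(\theta)$.

We can estimate $m(\theta)$ by sampling. We can also estimate $\Lambda(\theta)$: if $s$ is uniform on $[0,1]$ and $x\sim N_{s\theta}$, then $\theta^\top x$ has mean $\Lambda(\theta)$ and variance at most $\|\theta\|^2+\|\theta\|^4$. We write $\widehat m(\theta)$ for an estimate within distance $1$ of $m(\theta)$.

**Lemma 3.** *Every marginal of $N_\theta$ on a subspace of dimension $n\le2$ has density at most $(\kappa/2\pi)^{n/2}$. Within distance $R$ of its mean, the density is at least a positive constant depending only on $\kappa,R$. Moreover, $m$ is $1$-Lipschitz, and*

$$\frac{\|\delta\|^2}{4\kappa}\le\Lambda(\theta+\delta)-\Lambda(\theta)-\delta^\top m(\theta)\le\frac{\|\delta\|^2}2 . \tag{1}$$

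*Proof.* Let $p$ be the marginal density. The function $p(x)e^{\kappa\|x\|^2/2}$ is an integral of log-convex functions, and so is log-convex. Thus, for each $x_0$, there is a vector $g$ with

$$p(x)\ge p(x_0)\exp\big(g^\top(x-x_0)-\kappa\|x-x_0\|^2/2\big)\quad\text{for all }x.$$

Integration gives $1\ge p(x_0)(2\pi/\kappa)^{n/2}e^{\|g\|^2/2\kappa}$, which proves the upper bound. By Chebyshev's inequality, some $x_0$ within distance $2$ of the mean has $p(x_0)\ge1/(8\pi)$. At this point $\|g\|\le C$, which proves the lower bound.

A univariate density bounded by $B$ has variance at least $1/(12B^2)$. Hence $I/(2\kappa)\preceq\nabla^2\Lambda\preceq I$, and the remaining claims follow. ∎

When $\theta$ is understood, write $y=x-\widehat m(\theta)$ and $Q_M(x)=y^\top My$. The next lemma uses the Gaussian linearization of quadratic forms, as in [12].

**Lemma 4.** *Let $0\preceq M\preceq I$. The measure $e^{Q_M/8}dN_\theta$ has total mass at most $2e^{\operatorname{tr}M}$. Its marginal in any unit direction has density at most $2\sqrt\kappa\,e^{\operatorname{tr}M}$.*

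*Proof.* For $g\sim\mathcal N(0,M/4)$, we have $e^{Q_M/8}=\mathbf E_g e^{g^\top y}$. The measure is therefore a mixture of the tilts $N_{\theta+g}$, with weights

$$\exp\big(\Lambda(\theta+g)-\Lambda(\theta)-g^\top\widehat m(\theta)\big)\le e^{\|g\|^2/2+\|g\|}\le e^{\|g\|^2+1/2}.$$

The expected weight is at most $e^{1/2}\det(I-M/2)^{-1/2}\le2e^{\operatorname{tr}M}$. Now apply Lemma 3 to each tilt. ∎

Finally, if $h$ is an affine function with gradient $\theta$, then $U_h=e^{h-\ell_\theta}$ is a constant, and

$$dN=U_h\,e^{-h}\,dN_\theta . \tag{2}$$

## 3. LIMITS OF LINEAR AND SAMPLE-BASED METHODS

Theorem 1 returns a non-linear function, uses a model of the null, and allows a factor $1+\gamma$. Each of these features is needed.

**Theorem 5.**

*(a) Fix $\eta>0$ and $0<\beta\le\frac12$, and let $N$ be standard Gaussian. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm finds $w\ne0$ with $R_w(0,\beta)<\frac12-\eta$ whenever some linear function has risk at most $2\eta$.*

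*(b) Suppose a learner sees only examples from $N$ and $P$. If, for every $2$-regular $N$ and every $P$, it achieves $\mathrm{miss}_f(u)\le\mathrm{miss}^*(u)+\frac14$ with probability $\frac23$, then it needs $u^{-1/5+o(1)}$ negative examples as $u\to0$.*

*(c) Assuming subexponential hardness of Learning with Errors (LWE), the time in Theorem 1 cannot also be made polynomial in $1/\gamma$, even for Gaussian $N$.*

*Proof.* (a) Given labeled points $(x_i,b_i)$ with $b_i=\pm1$, it is NP-hard to distinguish whether some halfspace classifies a $1-\eta$ fraction correctly, or none classifies more than a $\frac12+\eta$ fraction correctly [11]. Let $P$ be uniform on the points $Bb_i(x_i,1)$, for a large number $B$ of polynomial bit length.

In the first case, some unit vector $w$ scores a $1-\eta$ fraction of these points above the threshold for false positive rate $\eta\beta$. Its risk is at most $2\eta$. Conversely, a point with $w^\top x\le0$ is missed at every rate below $\frac12$. So a vector of risk below $\frac12-\eta$ classifies more than a $\frac12+\eta$ fraction of the original points correctly.

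(b) We describe the first coordinate. The others are independent standard Gaussians in both classes. Let $N_\pm$ have density proportional to $\exp(-x^2/2-(\pm x-t/2)_+^2/2)$. These nulls are $2$-regular, and their total variation distance is $O(e^{-t^2/8})$. Set $u=N_+([t,\infty))=e^{-(5/8+o(1))t^2}$.

Let $P$ be the equal mixture of $N_+$ conditioned on $[t,\infty)$ and its reflection. Then $\mathrm{miss}^*(u)\le\frac12$ under either null. On $(-\infty,-t]$ we have $dN_+/dN_-\ge e^{t^2/8}$. Hence a rule with false positive rate at most $u$ and miss rate at most $\frac34$ under $N_+$ accepts $P$-mass $o(1)$ on the left and at least $\frac14-o(1)$ on the right. Under $N_-$ the sides are reversed.

The threshold rules of one function are nested, so no $f$ succeeds under both nulls. The learner therefore distinguishes them, which requires $\Omega(e^{t^2/8})$ negative examples.

(c) Consider labeled data with Gaussian marginal $N$ and positive frequency $\pi$. Let $P$ be the distribution of the positive examples. A rule with $N$-mass $u$ and miss rate $v$ has classification error $u-\pi+2\pi v$. By trying both signs of the labels, we may assume that the best halfspace has mass at most $\frac12$. Taking $\gamma=u_0=\epsilon$ would give error $\mathrm{OPT}+O(\epsilon)$ in time $\mathrm{poly}(d,1/\epsilon)$. This is impossible under subexponential LWE [8, 20]. ∎

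**Insights for a Better Formulation.** Part (a) applies to every efficient method with linear output, however tight its surrogate. Yet its hard instances are easy for a quadratic rule, since all their positives are far from the origin. This suggests a general principle. If the positives hide the best direction by spreading over many directions, then that spread makes them unlikely under the null. Section 5.1 makes this precise at every scale.

## 4. NEW FORMULATION: ONE COST FOR EACH SCALE

For $\lambda>0$, define

$$\Phi_\lambda(A)=\frac{N(A)}\lambda+P(A^c),\qquad
\Phi^*_\lambda=\min\Big\{1,\ \inf_H\Big[\frac{N(H)}\lambda+(1+\gamma)P(H^c)\Big]\Big\},$$

where $H$ ranges over closed halfspaces with $N(H)\le1-\gamma$. An additive error $\zeta$ in $\Phi_\lambda$ allows an error of only $\zeta\lambda$ in the false positive rate. Section 5 proves the following.

**Theorem 6.** *Let $N$ be as in Theorem 1, and let $P$ be uniform on $n$ given points. Let $0<\zeta<\frac12$ and $0<\lambda\le2/\zeta$, and put $L=\log(1/\min\{\zeta\lambda,\frac12\})$. With probability $1-\xi$, in time $(d(1+L))^C(n/\zeta\xi)^{C'}$, one can find a set $A$ with*

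$$\Phi_\lambda(A)\le\Phi_\lambda^*+\zeta.$$

*The set $A$ is a Boolean combination of at most four polynomial inequalities of degree at most $C$. Within the same time bound and failure probability, the $N$-measure of any efficiently decidable subset of $A$ can be estimated to within $\xi\lambda$.*

*Proof of Theorem 1.* Let $\zeta=\epsilon/10$. Set $\lambda_1=u_0/2$ and $\lambda_{i+1}=(1+\zeta)\lambda_i$, and stop at the first $\lambda_J\ge1/\zeta$. Abbreviate $\Phi_{\lambda_i}$ to $\Phi_i$. For now, let $P$ be the empirical distribution of the positives, and obtain $A_1,\dots,A_J$ from Theorem 6.

**Nesting the Sets.** We build a chain $\emptyset=B_0\subseteq B_1\subseteq\dots\subseteq B_J$. At step $j$, all costs $\Phi_j$ are estimated to within $\xi=\zeta/(10J)$. This is possible because every set involved is a disjoint union of subsets of $A_1,\dots,A_j$.

If the estimated cost of $B_{j-1}$ exceeds that of $A_j$ by at most $\zeta$, put $B_j=B_{j-1}$. Otherwise call the step *active*. Choose $i^*\in\{0,\dots,j-1\}$ to minimize the estimate of $\Phi_j(A_j\cup B_{i^*})$. Put $B_j=A_j\cup B_{i^*}$, and replace $B_i$ by $B_i\cap B_j$ for $i^*<i<j$.

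In an active step, $\Phi_j(B_j)\le\Phi_j(A_j)+2\xi$. The set $D$ removed from $B_i$ satisfies

$$N(D)/\lambda_j-P(D)=\Phi_j(A_j\cup B_i)-\Phi_j(B_j)\ge-2\xi .$$

Since $\lambda_i\le\lambda_j$, removing $D$ increases $\Phi_i(B_i)$ by at most $2\xi$. At the end, $\Phi_i(B_i)\le\Phi_i^*+3\zeta$ for every $i$. Let $f(x)$ be the number of sets $B_i$ that contain $x$.

**Generalization.** The value of $\Phi_j(B_j)$ at the end of step $j$ is at most $1$ and is non-increasing in $j$. It falls by at least $\zeta/2$ in each active step, so there are at most $2/\zeta$ active steps.

Each active step is described by one set $A_j$ and a choice among $O(1/\zeta)$ distinct members of the chain. Thus all the $B_i$ lie in a fixed class of VC dimension $d^C\zeta^{-O(1)}$, independently of $u_0$. With the stated number of positives, empirical probabilities are accurate to $\zeta$ on this class and on halfspaces. For the true $P$, we obtain

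$$\Phi_i(B_i)\le\Phi_i^*+6\zeta\qquad(1\le i\le J). \tag{3}$$

**From Costs to the ROC Curve.** Let $u\in[u_0,1-\gamma]$, let $H$ be a halfspace with $N(H)\le u$, and put $v=P(H^c)$. By (3), $N(B_1)\le(1+6\zeta)\lambda_1\le u$. If also $N(B_J)\le u$, then

$$\mathrm{miss}_f(u)\le P(B_J^c)\le(1+\gamma)v+7\zeta.$$

Otherwise, some mixture of consecutive sets $B_i,B_{i+1}$ has false positive rate exactly $u$. This mixture is a threshold rule of $f$. Multiply the two instances of (3) by $\lambda_i$ and $\lambda_{i+1}$ respectively, and average with the mixture weights. This gives

$$u+\lambda_i\,\mathrm{miss}_f(u)\le u+\lambda_{i+1}\big((1+\gamma)v+6\zeta\big).$$

Hence $\mathrm{miss}_f(u)\le(1+\gamma)v+9\zeta$. Since $J=O(\zeta^{-1}\log(1/\zeta u_0))$, the time and probability bounds follow from Theorem 6 and a union bound. ∎

## 5. OPTIMIZATION METHODS FOR THE NEW FORMULATION

We now prove Theorem 6. The algorithm generates a list of candidate sets, including $\emptyset$, and returns the best one. It suffices to obtain error $C\zeta$ and then rescale $\zeta$.

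For the analysis, fix a halfspace $H=\{w^\top x\ge t\}$, with $\|w\|=1$, that attains the infimum in $\Phi_\lambda^*$ to within $\zeta$. We may assume $N(H)\le\lambda$, since otherwise $\emptyset$ suffices. By enlarging $H$, at an additional cost of at most $\zeta$, we may also assume $N(H)\ge e^{-L}$. Call $A$ *successful* if

$$N(A)+\lambda P(A^c)\le N(H)+(1+\gamma)\lambda P(H^c). \tag{4}$$

**The Tilt of a Halfspace.** The function $\tau\mapsto w^\top m(\tau w)$ has derivative in $[1/(2\kappa),1]$. So it equals $t$ at a unique $\tau\in\mathbb R$. Put

$$\theta^*=\tau w,\qquad m^*=m(\theta^*),\qquad L^*=\ell_{\theta^*}(m^*).$$

Under $N_{\theta^*}$, the variable $Y=w^\top x-t$ has mean zero and density at least $c$ on $[0,1]$. Therefore

$$N(H)=e^{-L^*}\,\mathbf E_{N_{\theta^*}}\big[e^{-\tau Y}\mathbf 1(Y\ge0)\big]\ge\frac{c\,e^{-L^*}}{1+|\tau|}. \tag{5}$$

If $\tau>0$, then $H=\{\ell_{\theta^*}\ge L^*\}$, and (1) and the equality in (5) give $\tau^2/(4\kappa)\le L^*\le L$. If $\tau<0$, then $t\le w^\top m(0)-|\tau|/(2\kappa)$. Chebyshev's inequality and $N(H^c)\ge\gamma$ then give $|\tau|\le2\kappa/\sqrt\gamma$.

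We use the constants

$$\rho=\gamma/10,\qquad T=\lceil1536\kappa/\rho^2\rceil,\qquad \eta_0=r_0^2,$$

where $r_0\ge\max\{10,2\kappa/\sqrt\gamma\}$ is sufficiently large in terms of $\kappa,\gamma$. Then $|\tau|\le r_{\max}:=2r_0+2\sqrt{\kappa L}$.

### 5.1 Primal–Dual Search over Tilts

Suppose $\tau>2r_0$. We try every integer $j\in[0,L+1]$, one of which satisfies $|j-L^*|\le\frac12$.

A search step receives a vector $\theta$ and a radius $r\ge r_0$. It computes $\widehat\Lambda$ within $\frac12$ of $\Lambda(\theta)$, and sets

$$h(x)=\theta^\top x-\widehat\Lambda-j,\qquad b=\frac{r^2}{48\kappa},\qquad v(x)=\frac{y}{\sqrt{2b-h(x)}}\quad\text{for }h(x)<b .$$

It then solves the semidefinite program

$$\min_{0\preceq M\preceq I,\ \operatorname{tr}M\le T}\ \int_{h<b}\Big(1-\frac\rho{16}\,v^\top Mv\Big)_+dP . \tag{OP1}$$

Let $\|\cdot\|_{(T)}$ denote the sum of the $T$ largest eigenvalues, padded with zeros if $d<T$. By the minimax theorem, OP1 has the same value as

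$$\max_{\omega:\{h<b\}\to[0,1]}\ \int\omega\,dP-\frac\rho{16}\Big\|\int\omega\,vv^\top dP\Big\|_{(T)} . \tag{OP2}$$

The primal solution gives the candidate

$$A=\{h+Q_M/16\ge b\}.$$

The dual solution gives the subspace $\mathcal E$ spanned by the top $\min\{T,d\}$ eigenvectors of $\int\omega vv^\top dP$. The *children* of $\theta$ are the points $\theta+\Delta$, where $\Delta$ ranges over an $r/\sqrt{2T}$-net of the ball of radius $r$ in $\mathcal E$. We include $\Delta=0$. There are at most $C$ children.

**Lemma 7.** *Suppose $|j-L^*|\le\frac12$ and $\|\theta-\theta^*\|\le r$. Then either $A$ is successful, or some child is within distance $r\sqrt{1-1/(2T)}$ of $\theta^*$.*

*Proof.* We first show that $N(A)\le N(H)$. Pointwise,

$$e^{-h}\mathbf 1_A\le e^{-b}\,e^{-|h-b|}\,e^{Q_M/8}.$$

Also, $|h-(\ell_\theta-L^*)|\le1$, so $U_h\le e^{1-L^*}$. Apply (2), using the mass bound of Lemma 4 if $\|\theta\|\le1$ and its density bound otherwise. Together with (5), this gives

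$$N(A)\le\frac{Ce^{-b-L^*}}{1+\|\theta\|}\le C(1+r)e^{-b}N(H)\le N(H),$$

provided $r_0$ is large enough.

Let $p=\int\omega\,dP$, which is at least the common value of OP1 and OP2. Every point outside $A$ has $h<b$ and $v^\top Mv<16$. Hence $P(A^c)\le p/(1-\rho)$. If $(1-\rho)p\le P(H^c)$, then $A$ is successful, because $(1-\rho)^{-2}\le1+\gamma$.

Otherwise, more than a $\rho$ fraction of the measure $\omega\,dP$ lies in $H$. Put $\delta=\theta^*-\theta$. If $\|\delta\|<r/2$, the child $\theta$ suffices. Assume therefore that $\|\delta\|\ge r/2$, and let $z=\delta/\|\delta\|$.

For $x\in H$, inequality (1) gives

$$L^*-\ell_\theta(x)\le\ell_{\theta^*}(x)-\ell_\theta(x)\le\delta^\top(x-m(\theta))-3b .$$

For large $r_0$ we have $1+r\le b$, and so $\delta^\top y\ge2b-h(x)$. If also $h(x)<b$, it follows that

$$(z^\top v)^2\ge\frac{2b-h(x)}{r^2}\ge\frac1{48\kappa}.$$

Thus $\Sigma=p^{-1}\int\omega vv^\top dP$ satisfies $z^\top\Sigma z\ge\rho/(48\kappa)$.

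The value of OP2 is non-negative, so $\|\Sigma\|_{(T)}\le16/\rho$. The eigenvalues of $\Sigma$ are therefore at most $16/\rho$ on $\mathcal E$, and at most $16/(\rho T)$ on $\mathcal E^\perp$. Writing $z_{\mathcal E}$ for the projection of $z$, we get

$$\frac\rho{48\kappa}\le\frac{16}\rho\Big(\|z_{\mathcal E}\|^2+\frac1T\Big).$$

By the choice of $T$, this implies $\|z_{\mathcal E}\|^2\ge1/T$. The net point $\Delta$ nearest to the projection of $\delta$ satisfies $\|\delta-\Delta\|^2\le(1-1/T)r^2+r^2/(2T)$. ∎

**Convergence.** Start from $\theta=0$ and $r=r_{\max}$. Expand all children, multiplying $r$ by $\sqrt{1-1/(2T)}$ at each level, until $r<r_0$. The search tree has depth $O(T\log r_{\max})$ and size at most $r_{\max}^C$. By Lemma 7, it either produces a successful candidate or has a leaf with $\|\theta-\theta^*\|\le r_0$.

### 5.2 Local Refinement

For $\eta\le\eta_0$, call an affine function $h$ *$\eta$-close* if $\sigma=\|\nabla h\|$ satisfies

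$$\sigma\ge1,\qquad|\sigma-\tau|\le\eta_0,\qquad\|\nabla h-\sigma w\|\le\eta,\qquad|h(m^*)|\le\eta .$$

If $\tau>2r_0$, the function $h$ defined as above at the good leaf is $\eta_0$-close. Indeed, $|\sigma-\tau|\le r_0$ and $\|\theta-\sigma w\|\le2r_0$, while $|h(m^*)|\le1+r_0^2/2$ by (1). In the remaining case $|\tau|\le2r_0$, the first coordinate of $x-\widehat m(0)$ is $\eta_0$-close. We run the refinement from this function and from every leaf with $\|\theta\|\ge1$.

A round receives $h$ and $\eta$, and uses the tilt $\theta=\nabla h$. Write

$$\mu=N_\theta,\qquad U=U_h,\qquad\nu=\eta/\sigma,\qquad P'=(1+\rho)\lambda P.$$

For a large constant $K$, divide the space into

$$G=\{h>K\eta\},\qquad S=\{|h|\le K\eta\},\qquad F=\{h<-K\eta\}.$$

We construct a randomized rule $A:\mathbb R^d\to[0,1]$. Set notation extends to such rules in the obvious way; for example, $N(A\setminus H)=\int_{H^c}A\,dN$.

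On $G$, put $A=1$. On $F$, solve

$$\min_{M\succeq0,\ \operatorname{tr}M\le1}\ \int_F\big(1-4\eta^2Q_M/h^2\big)_+\,dP, \tag{OP3}$$

and accept exactly the points with $4\eta^2Q_M\ge\rho h^2$.

On $S$, let $\widehat N$ be the empirical measure of a sample from $\mu$, weighted according to (2). For a constant $k$ chosen below, solve the linear program

$$\min_{\deg p\le k}\ \int_Sp_+\,d\widehat N+\int_S(1-p)_+\,dP', \tag{OP4}$$

and let $A$ be $p$ clipped to $[0,1]$.

Finally, let $\widetilde A=A\,\mathbf 1_{G\cup S}$. On a fresh sample from $\mu$, find an affine function $g$ minimizing the average of

$$\widetilde A\,(1-g)_++(1-\widetilde A)(1+g)_+ . \tag{OP5}$$

The next round receives $h'=\sigma g/\|\nabla g\|$ and $\eta/2$. If $g$ is constant, this run is abandoned.

**Lemma 8.** *There are constants $K,k$, depending only on $\kappa,\gamma$, for which the following holds. Suppose $h$ is $\eta$-close, and the round uses $\mathrm{poly}(d^k,1/\nu,1/\zeta,1/\xi)$ samples from tilts. Then, with probability $1-\xi$:*

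*(a) $A$ satisfies (4) up to an additive error $C\eta\lambda$;*

*(b) either $A$ is successful, or $h'$ is $\eta/2$-close.*

*Proof.* In this proof, $c$ and $C$ do not depend on $K$.

*Step 1: bounds away from the slab.* Let $h^*=\sigma(w^\top x-t)$, so that $h^*(m^*)=0$. Let $z$ be a unit vector parallel to $\nabla h^*-\nabla h$. We have $\|\theta-\theta^*\|\le2\eta_0$, and hence $\|\widehat m(\theta)-m^*\|\le2\eta_0+1$. For $K\ge4\eta_0+4$, it follows that

$$|h^*-h|\le\eta\,(|z^\top y|+K/2). \tag{6}$$

Evaluating $U=e^{h-\ell_\theta}$ at $m^*$, and using (1) and (5), gives

$$U\le Ce^{-L^*}\le C\sigma N(H)\le C\sigma\lambda . \tag{7}$$

By Lemma 4, for every $\psi\ge0$ and every $M\succeq0$ of trace at most $1$,

$$\int\psi(h/\eta)\,e^{Q_M/8}\,d\mu\le C\nu\int\psi(s)\,ds, \tag{8}$$

and the same holds with $h^*$ in place of $h$.

Define $W_M=\{|h|>K\eta,\ \rho h^2\le4\eta^2Q_M\}$. On this set $|h|\le C\sqrt{Q_M}$, and so

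$$e^{|h|}\big(1+\sqrt{Q_M}\big)\le Ce^{Q_M/16}\le Ce^{Q_M/8}e^{-\rho h^2/(64\eta^2)}.$$

By (8),

$$\int_{W_M}e^{|h|}\big(1+\sqrt{Q_M}\big)\,d\mu\le C\nu e^{-cK^2}. \tag{9}$$

At a point of $(G\setminus H)\cup(F\cap H)$, both $|h|$ and $|h^*|$ are at most $|h-h^*|$. Since $|h|>K\eta$ there, (6) implies

$$|h|,\ |h^*|\le2\eta|z^\top y| . \tag{10}$$

All such points lie in $W_{zz^\top}$. The accepted part of $F$ lies in $W_M$, where $M$ solves OP3. By (2) and (9),

$$N(G\setminus H)+N(A\cap F)\le CU\nu e^{-cK^2}. \tag{11}$$

Moreover, (10) shows that $zz^\top$ has objective value at most $P(F\setminus H)$ in OP3. Each rejected point contributes at least $1-\rho$ to the optimal objective, so

$$P(F\setminus A)\le P(F\setminus H)/(1-\rho). \tag{12}$$

*Step 2: bounds in the slab.* On $S$, (6) gives $|h^*|/\eta\le3K/2+|z^\top y|$. Hence

$$\mathbf 1_S\le e^{K^2}\,e^{(z^\top y)^2/8}\,e^{-(h^*/\eta)^2/16}.$$

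By (2) and (8), there is a constant $C_K$ such that, for every $\psi\ge0$,

$$\int_S\psi(h^*/\eta)\,dN\le C_KU\nu\int\psi(s)e^{-s^2/16}ds. \tag{13}$$

There are polynomials $q\ge\mathbf 1_{[0,\infty)}$ for which $\int(q-\mathbf 1_{[0,\infty)})e^{-s^2/16}ds$ is arbitrarily small. The Markov–Stieltjes polynomials for Gauss–Hermite quadrature have this property [19, §3.41]: with an odd number of nodes, the gap is half the central weight, which tends to zero. Fix such a $q$ with gap at most $e^{-K^2}/C_K$, and let $k$ be its degree. Then $q^*=q(h^*/\eta)$ satisfies

$$q^*\ge\mathbf 1_H,\qquad\int_S(q^*-\mathbf 1_H)\,dN\le U\nu e^{-K^2}.$$

On $S$, the importance weights are at most $Ue^{K\eta_0}$. We may therefore assume that $\widehat N$ and $N$ agree on $S$, to within $\zeta U\nu e^{-K^2}$, for all of the following:

- the sets $\{p>s\}$ and $\{p>s\}\setminus H$ with $\deg p\le k$, by the VC inequality;
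- the two fixed functions $q^*$ and $\mathbf 1_H$, by Chebyshev's inequality and (13).

This allowance includes the error in estimating $\Lambda(\theta)$, and hence $U$. Comparing the solution $p$ of OP4 with $q^*$ gives

$$N(A\cap S)+P'(S\setminus A)\le N(H\cap S)+P'(S\setminus H)+4U\nu e^{-K^2}. \tag{14}$$

Next compare $p$ with $\bar p=p+q^*-1$. Pointwise on $S$,

$$\bar p_+\le p_+-A\,\mathbf 1_{H^c}+(q^*-\mathbf 1_H),\qquad(1-\bar p)_+\le(1-p)_++\mathbf 1_{H^c}.$$

The optimality of $p$ therefore gives

$$N\big((A\cap S)\setminus H\big)\le P'(S\setminus H)+4U\nu e^{-K^2}. \tag{15}$$

Combine (11), (12), (14) and (15). For some $E\le CU\nu e^{-cK^2}$, we obtain

$$N(A)+(1+\rho)\lambda P(A^c)\le N(H)+(1+3\rho)\lambda P(H^c)+E, \tag{16}$$

$$N(A\setminus H)\le2\lambda P(H^c)+E. \tag{17}$$

By (7), $E\le C\eta\lambda$. This proves (a).

*Step 3: an unsuccessful rule is close to $H$.* Suppose (4) fails. Subtracting the reversed inequality from (16), and using $\gamma=10\rho$, gives

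$$\rho\lambda P(A^c)+7\rho\lambda P(H^c)<E.$$

By (17), $N(A\setminus H)\le CE$. The failure of (4) also gives

$$N(H\setminus A)\le N(A\setminus H)+\lambda P(A^c)\le CE.$$

Let $D=|\widetilde A-\mathbf 1_H|$. By (2), after adjusting the constants,

$$\int_SD\,d\mu\le Ce^{K\eta_0}E/U\le C\nu e^{-cK^2}.$$

By (6) and (8), $\int_S(1+|h^*|/\eta)^2d\mu\le CK^3\nu$. Apply Cauchy–Schwarz on $S$, and (9) and (10) off $S$. This yields

$$\int D\,(1+|h^*|/\eta)\,d\mu\le C\nu e^{-cK^2}. \tag{18}$$

*Step 4: recovering the halfspace.* By (8) and (18), the expected loss of $Kh^*/\eta$ in OP5 is at most

$$\mu(|h^*|\le\eta/K)+\int D\,(1+K|h^*|/\eta)\,d\mu\le C\nu/K.$$

This loss has variance at most $CK^2/\nu^2$, so we may assume that its sample average is also at most $C\nu/K$. The loss of any $g$ dominates $|\widetilde A-\mathbf 1(g\ge0)|$. By the VC inequality for halfspaces and (18), the minimizer satisfies

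$$\mu(\{g\ge0\}\,\triangle\,H)\le C\nu/K.$$

Project onto a plane containing $w$ and $\nabla g$. By Lemma 3, the marginal of $\mu$ has density at least $c$ on the unit disc centered at the projection of $m^*$. The two halfplanes therefore disagree on a part of this disc of area at most $C\nu/K$.

The boundary of $H$ bisects the disc. Since $\nu\le\eta_0$, the function $g$ is not constant when $K$ is large. Let $s$ be the distance from $m^*$ to $\{g=0\}$, and let $\varphi$ be the angle between $w$ and $\nabla g$. The area of disagreement is at least $\min\{s,1\}$, and also at least $\varphi-2s$. Thus $s+\varphi\le C\nu/K$. Multiplying by $\sigma$ gives

$$\|\nabla h'-\sigma w\|+|h'(m^*)|\le C\eta/K\le\eta/2$$

for sufficiently large $K$. This proves (b). ∎

We run rounds with $\eta=\eta_0,\eta_0/2,\dots$, ending with the first $\eta\le\zeta$. From an $\eta_0$-close start, either some round is successful, or the last round satisfies (4) up to $C\zeta\lambda$.

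The cost of each randomized rule is the average, over $s\in[0,1]$, of the costs of the sets $\{A>s\}$. We add to the list the level set of least estimated cost, using $\widehat N$ on $S$. For the rounds analyzed above, Step 2 and (7) show that this increases $\Phi_\lambda$ by at most $C\zeta$.

### 5.3 Selecting a Candidate

Every non-empty candidate from either phase lies in a set

$$\{h+Q_M/16\ge-C\},\qquad 0\preceq M\preceq I,\quad\operatorname{tr}M\le T.$$

For the local phase, this holds because $h\ge-K\eta_0$ on $G\cup S$, and $|h|\le C\sqrt{Q_M}$ on the accepted part of $F$.

Let $A'$ be any subset of a candidate, and draw $x\sim N_{\nabla h}$. By (2) and Lemma 4, the variable $U_he^{-h(x)}\mathbf 1_{A'}(x)$ has mean $N(A')$ and second moment at most $CU_h^2$.

The candidate identified by our analysis has $U_h\le Ce^{-L^*}\le Cr_{\max}\lambda$. We discard all candidates that violate the last bound, allowing a constant factor for the estimation of $U_h$. For the rest, $N(A')$ can be estimated to within $\xi\lambda$ from $\mathrm{poly}(r_{\max},1/\xi)$ samples. We estimate each cost to within $\zeta$ and return the best candidate.

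**Time Complexity.** There are $O(1+L)$ search trees, each of size at most $r_{\max}^C$, and $O(\log(\eta_0/\zeta))$ local rounds for each starting function. Every tilt used has norm at most $Cr_{\max}$, so $1/\nu\le Cr_{\max}/\zeta$. Each program and each sample has size bounded by a fixed polynomial in $d^k$, $n$, $r_{\max}$, $1/\zeta$ and the inverse failure probability. We divide the failure probability equally among all the estimates. This proves Theorem 6. ∎

## 6. EXTENSION TO AN UNKNOWN GAUSSIAN NULL

Theorem 5(b) concerns a non-parametric family. For Gaussian nulls, ordinary negative examples suffice, and their number can be far smaller than $1/\beta$.

**Theorem 9.** *Let $N$ be a non-degenerate Gaussian with unknown mean and covariance. Then Theorem 1 and Corollary 2 hold with the sampler replaced by $\mathrm{poly}(d,1/\epsilon,\log(1/u_0))$ examples from $N$, where $u_0=\epsilon\beta/3$ for the corollary.*

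*Proof.* Take $\zeta$ to be a small multiple of $\min\{\epsilon,\gamma\}$, and fit a Gaussian $\widetilde N$ using the sample mean and covariance. With the stated sample size, with high probability, the two densities agree to within a factor $1+\zeta$ on an ellipsoid of squared Mahalanobis radius $O(d+\log(1/\zeta u_0))$. Both put mass at most $\zeta\lambda_1$ outside this ellipsoid. Hence, for every set $A$,

$$N(A)\le(1+\zeta)\widetilde N(A)+\zeta\lambda_1,$$

and the same holds with $N$ and $\widetilde N$ interchanged.

Whiten $\widetilde N$, and run the algorithm for it with parameter $\gamma/2$. Every halfspace with $N(H)\le1-\gamma$ has $\widetilde N(H)\le1-\gamma/2$. In (3), the set $B_i$ has mass $O(\lambda_i)$, and only halfspaces of mass at most $\lambda_i$ affect $\Phi_i^*$. Thus (3) transfers from $\widetilde N$ to $N$, with $O(\zeta)$ in place of $6\zeta$. The rest of the proof is unchanged. ∎

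## 7. CONCLUSION

For regular nulls whose tilts can be sampled, and arbitrary positives, the ROC curve of the best linear rules can be matched up to a factor $1+\gamma$ and an additive $\epsilon$ in the miss rate. The cost is polynomial in the logarithm of the inverse of the smallest false positive rate considered. This gives an approximation scheme for the true partial AUC risk in every range with $\alpha\le1/2$.

The result is theoretical. The exponent depends heavily on $\gamma$ and $\kappa$, and we have not evaluated the method experimentally. It remains open whether the same dependence on $\beta$ is possible for every log-concave null given by its density, or for discrete nulls such as the uniform distribution on the hypercube.
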